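# Can Agents Learn Among Infinitely Many Hidden Contexts? Quasi-Polynomial PAC Bounds for Low-Rank Latent MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a latent Markov decision process, a hidden context selects the dynamics of each episode. Without separation assumptions, existing guarantees are exponential in the number of contexts. For a continuum of contexts, they are exponential in the horizon.

We study latent MDPs in which every context is a convex combination of $r$ unknown base MDPs, with hidden weights drawn from an unknown distribution. For every fixed $r$, we learn such a model from quasi-polynomially many episodes, with no assumption of separation, reachability or observability. We also prove that no polynomial bound holds even for $r=2$, and that quasi-polynomial growth is necessary for $r\ge4$.

**Keywords:** Model-based reinforcement learning; Latent MDPs; Low-rank dynamics; Sample complexity

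## 1 Introduction

A reinforcement learning (RL) agent often faces a different environment in each episode, such as a new patient, user or payload. A *latent MDP* models this by drawing a context at the start of the episode and hiding it from the agent [12]. A good policy must infer the context while acting.

With $S$ states, $A$ actions and $M$ contexts, learning can require $\Omega((SA/M)^M)$ episodes [12]. For fixed $M$, polynomially many suffice [14]. In many applications, however, the contexts vary continuously and have only a few degrees of freedom.

Consider a robot on a floor that is partly covered with ice. Table 1 lists its success probabilities. There are infinitely many possible rows, but each is a convex combination of the first and the last.

| Ice fraction | Advance | Turn | Brake |
|---|---|---|---|
| 0 | 0.90 | 0.80 | 1.00 |
| 0.25 | 0.75 | 0.75 | 0.80 |
| 0.5 | 0.60 | 0.70 | 0.60 |
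| 1 | 0.30 | 0.60 | 0.20 |

*Table 1: A family of contexts of rank two.*

We ask whether such low-rank structure can replace a bound on the number of contexts. There are three obstacles.

- *No small set of representatives.* Even at rank two, reproducing trajectories of length $H$ can take $H/2$ contexts. Bounds exponential in $M$ then become exponential in $H$.
- *No identifiability.* Different base MDPs and priors can produce the same observations.
- *Long dependencies.* An action may change the posterior over contexts in a way that becomes visible only after many further choices.

We answer the question with an algorithm called SPLICE and two lower bounds. Write $\Lambda=\log(SAH/(\epsilon\delta))$, where $\epsilon$ is the accuracy and $\delta$ the failure probability.

- **Low rank removes the exponential dependence on the horizon.** SPLICE uses $\exp(O_r(\Lambda^{2(r+1)^2}))$ episodes for any prior. It also learns logit models with a continuous hidden parameter.
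- **Polynomial learning is impossible at every rank above one.** This holds even for two base MDPs mixed with a weight known to be uniform on $[0,1]$.
- **Quasi-polynomial growth is necessary.** At rank four, $\exp(\Omega(\Lambda^{7/6}))$ episodes can be required.

## 2 Related Work

### 2.1 RL with Contexts

**Finitely many hidden contexts.** Kwon et al. [12] proved the $(SA/M)^M$ lower bound. Upper bounds without separation were obtained first for shared transitions [13], and then for general latent MDPs [14]. The latter is the closest work to ours. Its bound is $\mathrm{poly}(S,A)^M$, in the regime $H>2M$.

**Separation and observability.** Better bounds hold when contexts can be told apart [3, 4] or when observations reveal the hidden state [15]. General partially observable MDPs require exponentially many episodes [11].

**Continuous contexts.** Hidden-parameter MDPs were introduced in [8]. Linear combinations of base MDPs have been analyzed when the weights are observed [16], and when the bases are known and the weights do not change between episodes [1, 17]. Rimon et al. [18] learn a low-dimensional task distribution from identified training tasks. In our setting the weights are hidden and resampled, and both the bases and the prior are unknown. We know of no earlier bound for this setting that is subexponential in $H$.

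### 2.2 Techniques

**Exploration.** We take the use of segmented policies, with a doubling argument for coverage, from [14]. The alternative between accurate prediction and new exploration goes back to [10]. Our statistical test uses Yatracos sets [7].

**Compression.** Describing sums of log-probabilities by a few Taylor coefficients is in the spirit of the covers of [6]. Subtracting two subsets with equal sums is the pigeonhole device of [2].

**Lower bounds.** We use the hidden combination lock of [12]. One ingredient is a small moment-matching mixture of product distributions, of the kind studied in [5, 13]. Our task is to realize arbitrarily long locks at constant rank.

## 3 Notations and Problem Setup

### 3.1 Notations for Latent MDPs

There are $S\ge2$ states, $A$ actions, a horizon $H\ge2$ and a fixed initial state. An *edge* $e=(h,s,a,s')$ is a transition at time $h\in\{0,\dots,H-1\}$. Let $\Delta_r$ be the probability simplex in $\mathbb R^r$.

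**Definition 1 (Rank-$r$ latent MDP).** A model $P=(u,\nu)$ consists of a probability measure $\nu$ on $\Delta_r$ and vectors $u(e)\in[0,1]^r$ with $\sum_{s'}u(h,s,a,s')=\mathbf 1$. Each episode draws a fresh hidden context $\theta\sim\nu$. Throughout that episode, edge $e$ has transition probability
$$f_e(\theta)=\langle u(e),\theta\rangle .$$

Each coordinate of $u$ is a base MDP. A latent MDP with $r$ contexts is the special case in which $\nu$ is supported on the vertices of the simplex.

Policies may depend on the whole history. Randomized policies are mixtures of deterministic ones, so we take policies to be deterministic unless stated otherwise. Let $\mathrm{TV}_\pi(P,Q)$ be the total variation distance between the trajectory laws of $P$ and $Q$ under $\pi$.

**Definition 2 (Learning goal).** Let $\epsilon,\delta\in(0,1/2]$. An algorithm $(\epsilon,\delta)$-learns $P$ if, with probability at least $1-\delta$, it returns a model $\hat P$ with $\max_\pi\mathrm{TV}_\pi(P,\hat P)\le\epsilon$.

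For every reward that maps trajectories to $[0,1]$, an optimal policy of $\hat P$ is then $2\epsilon$-optimal in $P$. Random rewards from a finite set can be included in the state.

### 3.2 Notations for Paths

A *segment* is a sequence of consecutive edges. A *path* is a segment that starts in the initial state at time $0$. We write $\tau_{i:j}$ for the part of $\tau$ between times $i$ and $j$. For $\gamma\ge0$, define
$$P_\gamma(\tau)=\int\prod_{e\in\tau}\bigl(\gamma+f_e(\theta)\bigr)\,d\nu(\theta),\qquad P(\tau)=P_0(\tau).$$
A path consistent with $\pi$ has probability $P(\tau)$ under $\pi$. Summing over all paths of length $j$ consistent with $\pi$ gives
$$\sum_\tau P_\gamma(\tau)=(1+\gamma S)^j. \tag{1}$$
For a signed measure, $\|\cdot\|$ denotes its total absolute mass.

## 4 Motivations

Two questions explain the design. This section is informal.

**Why should a few policy switches expose a long dependency?** Suppose a path has $k$ blocks, each with two interchangeable versions, and all $2^k$ combinations have the same probability. If log-likelihood functions have short descriptions, two combinations must have nearly the same one.

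The log-likelihood ratios $x_t$ of the blocks where they differ then sum to nearly zero. Each $e^{x_t}$ also has posterior mean nearly one. Strict convexity of the exponential forces every $x_t$ to be nearly zero. Some blocks can therefore be exchanged without changing the posterior, and repeated exchanges turn a path with many switches into one with few.

**Must the agent identify the base MDPs?** Our analysis sorts segments into quasi-polynomially many types according to their true likelihood functions. The agent never computes these types. Whenever two models fit its data but disagree on some policy, running that policy has a good chance of doubling the coverage of a type.

## 5 The SPLICE Algorithm

### 5.1 Sketch the Likelihoods

**Lemma 1 (Logarithmic sketch).** Let $0<\gamma,\eta\le1/2$, and put
$$g=\lceil\log_2(2r/\gamma)\rceil,\qquad m=\lceil\log_2(2/\eta)\rceil,\qquad d=(g+1)^r(m+1)^r .$$
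There are maps $\sigma_\gamma:[0,1]^r\to\mathbb Z^d$ and $\phi_\gamma:\Delta_r\to\mathbb R^d$ such that, for all $u$ and $\theta$,
$$\|\sigma_\gamma(u)\|_\infty\le d/\eta,\qquad \bigl|\log(\gamma+\langle u,\theta\rangle)-\langle\sigma_\gamma(u),\phi_\gamma(\theta)\rangle\bigr|\le\eta .$$

The proof is in Appendix A. The *$\gamma$-sketch* of a segment is the sum of $\sigma_\gamma(u(e))$ over its edges. It takes at most $N(\gamma):=(3Hd/\eta)^d$ values.

We fix the following parameters, in order:
$$\xi=\Bigl(\frac{\epsilon}{400H^2}\Bigr)^2,\qquad \eta=\frac{\xi}{4H},\qquad \gamma=\frac{\xi^2}{4SH^2},\qquad K=H^2S^2A\,N(\gamma)^2,$$
$$\lambda=\frac{K^{-7\cdot2^{r+4}}}{rSH},\qquad k=\bigl\lceil2^{r+6}\log\bigl(2^{r+2}N(\eta\lambda^2)\bigr)\bigr\rceil,\qquad q=2k,\qquad \zeta=K^{-3q}.$$
Note that $K\ge20/\xi^2$.

**Definition 3 (Type).** The type of a segment lists its start and end times, its start and end states, its first action, and its $\gamma$-sketch and $2\gamma$-sketch in the true model.

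There are at most $K$ types. The type of a one-edge segment determines the edge.

### 5.2 Explore by Splicing

A *rule* is a policy that starts at a given time and state and sees only the history from then on. A policy $\pi$ and a history $\tau_{0:i}$ define a rule, the *continuation* of $\pi$ after $\tau_{0:i}$. The agent keeps a library $\Psi$ of rules.

A *splice* is a sequence of at most $q$ library rules with increasing start times, beginning at time $0$. Each rule acts until the next one takes over. If a rule takes over in a state other than its start state, it plays a fixed action.

**Definition 4 (Novelty).** For a rule $\psi$, let $c_\psi(\kappa)$ be the number of segments of type $\kappa$ that start where $\psi$ starts and are consistent with it. Let $c_\Psi(\kappa)=\max_{\psi\in\Psi}c_\psi(\kappa)$, with value $0$ for an empty library. A rule $\psi$ is *new* if $c_\psi(\kappa)>2c_\Psi(\kappa)$ for some $\kappa$. A trajectory of $\pi$ is *novel* if one of its $H$ continuations is new.

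Types and novelty appear only in the analysis.

### 5.3 The Algorithm

Let $B=\lceil16H(S+r)/\zeta\rceil$. The finite class $\mathcal N$ contains the rank-$r$ models in which the entries of $u$ and the coordinates of the prior's atoms are multiples of $1/B$, and the atom weights are multiples of $(B+1)^{-r-1}$. Let $\mathcal E$ contain the trajectory events $\{\tau:Q(\tau)>Q'(\tau)\}$ for $Q,Q'\in\mathcal N$. Set
$$R=\Bigl\lceil\frac{16\,(KHS+4\log(2/\delta))}{\epsilon}\Bigr\rceil,\qquad n=\Bigl\lceil\frac{32}{\zeta^2}\log\frac{4R(RH+1)^q|\mathcal N|^2}{\delta}\Bigr\rceil .$$

> **Algorithm 1: SPLICE**
>
> Start with $\Psi=\emptyset$. Repeat for at most $R$ rounds:
>
> 1. Run every splice for $n$ fresh episodes.
> 2. Let $\mathcal V$ contain the models in $\mathcal N$ that predict, for every splice, the empirical frequency of every event in $\mathcal E$ to within $\zeta/4$. If $\mathcal V$ is empty, fail.
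> 3. If $\mathrm{TV}_\pi(Q,Q')\le\epsilon/2$ for all $Q,Q'\in\mathcal V$ and all $\pi$, return any member of $\mathcal V$.
> 4. Otherwise choose a policy $\pi$ that violates this condition. Run it once and add its $H$ continuations to $\Psi$.
>
> If no model has been returned, fail.

### 5.4 Other Families of Dynamics

The analysis uses the linear form of $f_e$ in three places: the sketch, the treatment of very small probabilities, and the finite class $\mathcal N$.

All three have counterparts in the *logit model*. There $\theta\in[0,1]^r$ has an arbitrary unknown prior, and
$$f_e(\theta)\propto w(e)\exp\langle v(e),\theta\rangle ,$$
normalized over the next state. Each $w(h,s,a,\cdot)$ is an unknown probability vector, and each $v(e)$ is unknown with $\|v(e)\|_\infty\le W$, for a known $W\ge1$.

## 6 Theoretical Analysis

### 6.1 Sample Complexity

**Theorem 1 (Upper bound).** For every $r$ there is a constant $c_r$ such that SPLICE $(\epsilon,\delta)$-learns every rank-$r$ latent MDP from at most
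$$\exp\bigl(c_r\,\Lambda^{2(r+1)^2}\bigr)$$
episodes, where $\Lambda=\log(SAH/(\epsilon\delta))$.

**Remark.** The prior is arbitrary. Transition probabilities may be zero, and different base MDPs may have different supports.

*Proof Sketch.* Take a trajectory that is not novel. Replacing its segments by library segments of the same types nearly preserves its probability (Lemma 2). Paths made of at most $q$ such segments have been tested. Once a path has $q$ segments, some adjacent pairs can be merged with little change to a candidate model's posterior (Lemma 3). These errors accumulate additively, so every surviving model is accurate on policies that are rarely novel (Lemma 4). Novel trajectories can occur only $KHS$ times. Appendix B gives the details.

*Comparison with finite-context bounds.* Let the states be independent flips of a coin whose bias is uniform on $[0,1]$. This is a rank-two model. The probabilities of $i$ heads before the middle flip, a head at that flip, and $j$ heads after it form the nonsingular matrix $(1/(i+j+2))$, for $0\le i,j\le\lfloor(H-1)/2\rfloor$. In a model with $M$ contexts, this matrix has rank at most $M$.

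An exact finite representation therefore needs $M\ge H/2$, and a $\mathrm{poly}(S,A)^M$ bound becomes exponential in $H$. Theorem 1 is quasi-polynomial in all parameters for fixed $r$.

**Corollary 1 (Logit model).** With the changes in Appendix D, SPLICE $(\epsilon,\delta)$-learns the logit model from $\exp(O_{r,W}(\Lambda^{2r+2}))$ episodes.

### 6.2 Lower Bounds

**Theorem 2 (Lower bounds).** Let $\ell\ge2$ and $b\ge1$ be integers, and let $S=2^b+1$ and $A=2$. In each case below, a learner that returns an $\epsilon$-optimal policy with probability at least $1/2$ on every instance needs at least $2^{b\ell-1}-1$ episodes. This holds even if it knows the prior and the reward.

- **(a)** $r=2$, the prior is uniform, $H=2^{\ell+1}-2+b\ell$, and $\epsilon>0$ depends only on $\ell$.
- **(b)** $r=4$, $H=O(\ell^3+b\ell)$, and $\epsilon=\exp(-O(\ell^6))$.

**Remark.** Fixing $\ell$ and letting $b$ grow in (a) rules out every polynomial in $S,A,H,1/\epsilon$. Two hidden MDPs are thus polynomially learnable [14], while their convex combinations are not. Taking $b=\ell^6$ in (b) gives $\exp(\Omega(\Lambda^{7/6}))$.

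*Proof Sketch.* The agent must enter $\ell$ secret words. Each word sends it through a corridor whose survival probabilities depend on the context. We choose the corridors so that the observations have the same law unless all the words are right. Case (a) uses orthogonal polynomials. Case (b) uses an auxiliary coordinate of the context to cancel all information leaked inside a corridor. Appendix C gives the details.

## 7 Conclusion

Low-rank dynamics make latent MDPs with arbitrarily many contexts learnable from quasi-polynomially many episodes. Polynomial learning fails at every rank above one, and quasi-polynomial growth is necessary from rank four onward.

Our upper and lower bounds do not match in the power of the logarithm. SPLICE also searches over models and policies, so we do not claim computational efficiency. Finally, Theorem 1 covers convex combinations of base MDPs, and general signed combinations remain open.

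## References

[1] A. Ayoub, Z. Jia, C. Szepesvári, M. Wang, L. Yang. Model-based reinforcement learning with value-targeted regression. ICML, 2020.

[2] J. Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. Combinatorica, 1981.

[3] E. Brunskill, L. Li. Sample complexity of multi-task reinforcement learning. UAI, 2013.

[4] F. Chen, C. Daskalakis, N. Golowich, A. Rakhlin. Near-optimal learning and planning in separated latent MDPs. COLT, 2024.

[5] S. Chen, A. Moitra. Beyond the low-degree algorithm: Mixtures of subcubes and their applications. STOC, 2019.

[6] C. Daskalakis, C. Papadimitriou. Sparse covers for sums of indicators. Probability Theory and Related Fields, 2015.

[7] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[8] F. Doshi-Velez, G. Konidaris. Hidden parameter Markov decision processes: A semiparametric regression approach for discovering latent task parametrizations. IJCAI, 2016.

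[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

[10] M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. Machine Learning, 2002.

[11] A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. NeurIPS, 2016.

[12] J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. RL for latent MDPs: Regret guarantees and a lower bound. NeurIPS, 2021. arXiv:2102.04939.

[13] J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. Reward-mixing MDPs with a few latent contexts are learnable. ICML, 2023. arXiv:2210.02594.

[14] J. Kwon, S. Mannor, C. Caramanis, Y. Efroni. RL in latent MDPs is tractable: Online guarantees via off-policy evaluation. NeurIPS, 2024. arXiv:2406.01389.

[15] Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022.

[16] A. Modi, N. Jiang, S. Singh, A. Tewari. Markov decision processes with continuous side information. ALT, 2018.

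[17] A. Modi, N. Jiang, A. Tewari, S. Singh. Sample complexity of reinforcement learning using linearly combined model ensembles. AISTATS, 2020.

[18] Z. Rimon, A. Tamar, G. Adler. Meta reinforcement learning with finite training tasks: A density estimation approach. NeurIPS, 2022.

# Appendix

## A Proof of Lemma 1

Partition $[0,1]$ into $[0,2^{-g}]$ and the intervals $(2^{-l},2^{-l+1}]$ for $1\le l\le g$. Give the first interval center $c=0$ and radius $\rho=2^{-g}$. Give each other interval its midpoint and half-length. In every case $\rho\le c/2+\gamma/(2r)$.

Products of these intervals form $(g+1)^r$ boxes. In one box, write $\theta_i=c_i+\rho_it_i$ with $|t_i|\le1$, and put $a=\gamma+\langle u,c\rangle$. Then
$$\log(\gamma+\langle u,\theta\rangle)=\log a+\log(1+z),\qquad z=\sum_i\frac{u_i\rho_i}{a}\,t_i .$$
The coefficients of $z$ are nonnegative and sum to at most $1/2$. Truncating the series for $\log(1+z)$ at degree $m$ therefore costs at most $2^{-m}\le\eta/2$.

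The resulting polynomial in $t$ has at most $(m+1)^r$ coefficients, each of absolute value at most $g$. Round each to the nearest multiple of $\eta/(m+1)^r$. This costs at most another $\eta/2$, and the integer multipliers have absolute value at most $g(m+1)^r/\eta+1\le d/\eta$.

Let $\sigma_\gamma(u)$ list these integers for all boxes. Let $\phi_\gamma(\theta)$ list the monomials in $t$, multiplied by $\eta/(m+1)^r$, for the box containing $\theta$, with zeros for the other boxes. ∎

## B Proof Details of Theorem 1

Throughout, $P$ is the true model. We use the Chernoff bound in this form: a sum of independent indicators with mean $\bar m$ is at most $\bar m/2$ with probability at most $e^{-\bar m/8}$.

### B.1 Exchanging Segments of Equal Type

Call a path $\tau$ *regular* if $P(\tau)>0$ and $P_{2\gamma}(\tau)\le(1+\xi)P(\tau)$.

**Lemma 2 (Exchange).** Under any policy, all prefixes of the trajectory are regular with probability at least $1-\xi$. Moreover, suppose a regular path $\tau$ is cut into segments, and $\tau'$ is obtained by replacing each with a segment of the same type. Then
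$$|P(\tau')-P(\tau)|\le5\xi P(\tau).$$

*Proof.* For a prefix of fixed length, $P_{2\gamma}/P-1$ is nonnegative. By (1), its expectation is at most $(1+2\gamma S)^H-1\le4\gamma SH$. Markov's inequality and a union bound give failure probability at most $4\gamma SH^2/\xi=\xi$.

The paths $\tau$ and $\tau'$ have equal $\gamma$-sketches and equal $2\gamma$-sketches. By Lemma 1, both $P_\gamma(\tau')/P_\gamma(\tau)$ and $P_{2\gamma}(\tau')/P_{2\gamma}(\tau)$ lie in $[e^{-2H\eta},e^{2H\eta}]\subseteq[1-\xi,1+\xi]$. Hence
$$P(\tau')\le P_{2\gamma}(\tau')\le(1+3\xi)P(\tau).$$
The polynomial $t\mapsto P_t(\tau')$ has nonnegative coefficients, so it is convex for $t\ge0$. Therefore
$$P(\tau')\ge2P_\gamma(\tau')-P_{2\gamma}(\tau')\ge(1-5\xi)P(\tau).\qquad∎$$

### B.2 Merging Segments

Fix any rank-$r$ model $Q$. In B.2 and B.3, the symbols $u$, $f_e$ and $\nu$ refer to $Q$, while types still refer to $P$. Define the unnormalized posterior of a path by
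$$d\mu_\tau=\prod_{e\in\tau}f_e\,d\nu,\qquad\text{so that}\qquad\|\mu_\tau\|=Q(\tau).$$
Put $\gamma_0=1/(SH)$.

**Lemma 3 (Merging).** Consider a path made of $k$ blocks. Each block has an original and an alternative version, with the same endpoint times and states. For $T\subseteq[k]$, let $\tau_T$ use the alternative versions exactly in the blocks of $T$. Suppose there is $p>0$ such that, for every $T$,
$$|Q(\tau_T)-p|\le7\xi p,\qquad Q_{\gamma_0}(\tau_T)\le2p/\zeta .$$
Then some nonempty $Y\subseteq[k]$ satisfies $\|\mu_{\tau_\emptyset}-\mu_{\tau_Y}\|\le74k\sqrt\xi\,p$.

*Proof.* Write $\mu_T=\mu_{\tau_T}/p$.

**Step 1: separate the very small probabilities.** The *pattern* of a context $\theta$ is $D=\{i:\theta_i\ge\lambda\}$. An edge $e$ *kills* $D$ if $u_i(e)<\lambda$ for all $i\in D$. For every $\theta$ with pattern $D$,
$$f_e(\theta)\le r\lambda\ \text{ if $e$ kills $D$},\qquad f_e(\theta)\ge\lambda^2\ \text{ otherwise}. \tag{2}$$
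A block *touches* $D$ if either of its versions contains an edge that kills $D$.

Start with $J=[k]$. While some pattern is touched by at least one but fewer than $k/2^{r+1}$ blocks of $J$, delete those blocks from $J$. Each pattern causes at most one deletion step, so at the end $|J|\ge k/2$.

Call a pattern, and its contexts, *live* if no block of $J$ touches it. Call them *dead* otherwise. A dead pattern is touched by at least $k/2^{r+1}$ blocks of $J$.

**Step 2: find a collision.** Draw independent uniform subsets $T,T'$ of $J$, and put $U=T\setminus T'$. With probability at least $1/N(\eta\lambda^2)$, the paths $\tau_T$ and $\tau_{T'}$ have equal $\eta\lambda^2$-sketches in $Q$.

The blocks of $J$ enter $U$ independently, and each version appears in $\tau_U$ with probability at least $1/4$. By the Chernoff bound, a given dead pattern is killed by fewer than $k/2^{r+4}$ edges of $\tau_U$ with probability at most $\exp(-k/2^{r+6})$. The event $T=T'$ has probability at most $2^{-k/2}$, which is smaller still.

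By the choice of $k$, these exceptional events have total probability less than $1/N(\eta\lambda^2)$. We can therefore fix $T\ne T'$ with equal sketches such that every dead pattern is killed by at least $k/2^{r+4}$ edges of $\tau_U$. Put $Y=T\triangle T'$.

**Step 3: discard the dead contexts.** On a killing edge, $f_e/(f_e+\gamma_0)\le r\lambda SH$. Thus the $\mu_U$-mass of the dead contexts is at most
$$(r\lambda SH)^{k/2^{r+4}}\cdot\frac2\zeta=K^{-7k}\cdot2K^{6k}\le\xi .$$
Let $\mu$ be the restriction of $\mu_U$ to live contexts. Then $1-8\xi\le\|\mu\|\le2$.

**Step 4: apply convexity.** For $t\in Y$ and live $\theta$, let $x_t(\theta)$ be the log-likelihood of the version of block $t$ absent from $\tau_U$, minus that of the version present. It is finite by (2).

In the blocks of $Y$, the present versions are those of $\tau_T$ and the absent versions are those of $\tau_{T'}$. Their sketches have equal sums, because $\tau_T$ and $\tau_{T'}$ agree outside $Y$. By (2) and Lemma 1, the sketch approximates $\log f_e(\theta)$ to within $2\eta$ on each of these at most $2H$ edges. Consequently,
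$$\Bigl|\sum_{t\in Y}x_t(\theta)\Bigr|\le4H\eta=\xi .$$
Also, $\int e^{x_t}d\mu\le\|\mu_{U\triangle\{t\}}\|\le1+7\xi$. Combining these bounds gives
$$\sum_{t\in Y}\int(e^{x_t}-1-x_t)\,d\mu\le15k\xi+2\xi\le17k\xi .$$
For all real $x$, we have $e^x-1-x\ge\min(1,|x|)^2/3$. By Cauchy–Schwarz,
$$\alpha:=\sum_{t\in Y}\int\min(1,|x_t|)\,d\mu\le\sqrt{2k\cdot51k\xi}\le11k\sqrt\xi .$$

Let $V\subse Y$ be any subset of $Y$. On live contexts, $d\mu_V=\exp(\sum_{t\in U\triangle V}x_t)\,d\mu$. Hence $\|(\mu-\mu_V)_+\|\le\alpha$, and
$$\|\mu-\mu_V\|=2\|(\mu-\mu_V)_+\|+\|\mu_V\|-\|\mu\|\le2\alpha+15\xi .$$
Taking $V=\emptyset$ and $V=Y$ gives $\|\mu_\emptyset-\mu_Y\|\le4\alpha+30\xi\le74k\sqrt\xi$. ∎

### B.3 From Splices to Other Policies

**Lemma 4 (Simulation).** Suppose $\mathrm{TV}_\chi(P,Q)\le\zeta$ for every splice $\chi$. If a policy $\pi$ produces a novel trajectory in $P$ with probability at most $\epsilon/8$, then $\mathrm{TV}_\pi(P,Q)\le\epsilon/4$.

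*Proof.* **Step 1: draw replacement segments.** For each type $\kappa$ with $c_\Psi(\kappa)>0$, fix a library rule $\psi_\kappa$ attaining that count. Draw a trajectory $\tau$ from $P$ under $\pi$.

For every $i<j$, let $\kappa$ be the type of $\tau_{i:j}$. Draw $\omega_{ij}$ uniformly among the segments of type $\kappa$ consistent with $\psi_\kappa$, using independent randomness for different pairs. If $c_\Psi(\kappa)=0$, set $\omega_{ij}=\tau_{i:j}$. In either case $\omega_{j-1,j}=\tau_{j-1:j}$.

Let $\mathcal F_j$ be generated by $\tau_{0:j}$ and the replacements ending by time $j$. Given $\tau_{0:j}$, these replacements are independent of the future of $\tau$.

A *route* with $l$ hops is a sequence $I=(0=i_0<\dots<i_l=j)$. Its path $\omega_I$ is the concatenation of $\omega_{i_0i_1},\dots,\omega_{i_{l-1}i_l}$. Call a path $\omega$ *accurate* if
$$|Q(\omega)-P(\omega)|\le\xi P(\omega),\qquad Q_{\gamma_0}(\omega)\le P(\omega)/\zeta .$$
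Let $G_j\in\mathcal F_j$ be the event that:

1. no continuation of $\pi$ before time $j$ is new;
2. all prefixes of $\tau$ up to time $j$ are regular;
3. every route with at most $q$ hops that ends by time $j$ has an accurate path.

**Step 2: show that $G_H$ is likely.** Under a splice run in $P$, the prefix of any fixed length is inaccurate with probability at most
$$2\zeta/\xi+3\zeta\le5\zeta/\xi. \tag{3}$$
This follows from Markov's inequality, using the total variation assumption for the first term and (1) for the second.

Fix a sequence $\kappa_1,\dots,\kappa_l$ of types of consecutive segments, with $1\le l\le q$. It determines a route $I$, ending at some time $j$. Let $\mathcal T$ contain the paths of length $j$ that are consistent with $\pi$, have these types, and satisfy conditions 1 and 2. Suppose $\mathcal T$ is nonempty.

Counting one segment at a time and using condition 1 gives
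$$|\mathcal T|\le2^l\prod_{t=1}^lc_\Psi(\kappa_t).$$
Given $\tau_{0:j}\in\mathcal T$, the path $\omega_I$ is uniform on a set of exactly $\prod_tc_\Psi(\kappa_t)$ paths. All of them are consistent with the splice $(\psi_{\kappa_1},\dots,\psi_{\kappa_l})$.

For each such path $\omega$ and each $\tau'\in\mathcal T$, Lemma 2 gives $P(\tau')\le2P(\omega)$. Thus
$$\Pr[\tau_{0:j}\in\mathcal T,\ \omega_I=\omega]\le2^{q+1}P(\omega).$$
Sum over inaccurate $\omega$ using (3), and then over the at most $2K^q$ type sequences. The total is at most $20(2K)^q\zeta/\xi\le\xi$. Adding the probabilities of novelty and irregularity gives
$$\Pr[G_H^c]\le\epsilon/8+2\xi. \tag{4}$$

On $G_j$, accuracy and Lemma 2 show that every route $I$ ending at $j$ with at most $q$ hops satisfies
$$|Q(\omega_I)-P(\tau_{0:j})|\le7\xi P(\tau_{0:j}),\qquad Q_{\gamma_0}(\omega_I)\le2P(\tau_{0:j})/\zeta. \tag{5}$$

**Step 3: maintain a short route.** On $G_j$, we construct an $\mathcal F_j$-measurable route $I_j$ that ends at $j$ and has fewer than $q$ hops. Start with $I_0=(0)$. Obtain $I'_j$ by appending $j$ to $I_{j-1}$. If it has fewer than $q$ hops, set $I_j=I'_j$.

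Otherwise, group its $2k$ hops into $k$ consecutive pairs. The original version of a pair consists of its two replacement segments. The alternative is the single replacement segment between the pair's endpoints.

Every combination of versions is a route with at most $q$ hops. By (5), Lemma 3 applies with $p=P(\tau_{0:j})$ and gives a shorter route $I_j$. Since $2k\le H$ in this case, we always have
$$\|\mu_{\omega_{I'_j}}-\mu_{\omega_{I_j}}\|\le37H\sqrt\xi\,P(\tau_{0:j}). \tag{6}$$

**Step 4: add the errors.** On $G_j$, put
$$E_j=\mu_{\tau_{0:j}}-\mu_{\omega_{I_j}},\qquad X_j=\|E_j\|/P(\tau_{0:j}).$$
Off $G_j$, put $X_j=0$. Let $e$ be the edge $\tau_{j-1:j}$. Appending $e$ multiplies both measures in $E_{j-1}$ by $f_e$. So (6) gives
$$X_j\le\mathbf 1_{G_{j-1}}\frac{\|f_eE_{j-1}\|}{P(\tau_{0:j})}+37H\sqrt\xi .$$
Given $\mathcal F_{j-1}$, the edge $e$ has probability $P(\tau_{0:j-1}e)/P(\tau_{0:j-1})$. The functions $f_e$ are nonnegative and sum to one over next states. Hence the first term has conditional expectation at most $X_{j-1}$. Since $X_0=0$, we obtain $\mathbb EX_H\le37H^2\sqrt\xi$.

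On $G_H$, (5) gives $Q(\tau)/P(\tau)\ge1-7\xi-X_H$. Together with (4), this yields
$$\mathrm{TV}_\pi(P,Q)=\mathbb E\Bigl(1-\frac{Q(\tau)}{P(\tau)}\Bigr)_+\le\frac\epsilon8+9\xi+37H^2\sqrt\xi\le\frac\epsilon4.\qquad∎$$

### B.4 Proof of Theorem 1

**Approximating the true model.** A probability vector with $m$ entries can be rounded to one with entries in $B^{-1}\mathbb Z$ at $\ell_1$ cost at most $m/B$. Rounding the base MDPs and the contexts therefore changes every trajectory law by at most $H(S+r)/B$ in total variation. Rounding the at most $(B+1)^r$ atom weights costs at most another $1/(B+1)$.

So some $P^\circ\in\mathcal N$ is within $\zeta/8$ of $P$ under every policy. Counting the grid points gives $\log|\mathcal N|\le(SAH/\zeta)^{O_r(1)}$.

**Accuracy of the tests.** Each round has at most $(RH+1)^q$ splices. Call a round *sound* if all its empirical frequencies are within $\zeta/8$ of their expectations. By Hoeffding's inequality [9] and the choice of $n$, all executed rounds are sound with probability at least $1-\delta/2$.

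In a sound round, $P^\circ\in\mathcal V$. For $Q\in\mathcal V$ and any splice $\chi$, the event $\{Q>P^\circ\}$ attains $\mathrm{TV}_\chi(Q,P^\circ)$. This distance is therefore at most $\zeta/2$, and $\mathrm{TV}_\chi(P,Q)\le\zeta$. A model returned in a sound round is within $\epsilon/2+\zeta/8\le\epsilon$ of $P$ under every policy.

**Termination.** Suppose a sound round reaches step 4. One of the two disagreeing models is more than $\epsilon/4$ from $P$ under $\pi$. By Lemma 4, the sampled trajectory is novel with conditional probability greater than $\epsilon/8$.

Each novel trajectory more than doubles some count $c_\Psi(\kappa)$. These counts are nondecreasing integers in $[0,S^H]$. There are thus at most $K(1+H\log_2S)\le KHS$ novel trajectories.

For each of the $R$ rounds, define an indicator that records novelty if the round is sound and reaches step 4, and equals one otherwise. The sum of these indicators stochastically dominates $\mathrm{Binomial}(R,\epsilon/8)$, whose mean is at least $2KHS+8\log(2/\delta)$. By the Chernoff bound, the sum exceeds $KHS$ with probability at least $1-\delta/2$. When this happens and all executed rounds are sound, the algorithm has returned a model.

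**Counting episodes.** For fixed $r$, the parameter definitions give
$$\log K=O_r(\Lambda^{2r+1}),\qquad\log\frac1{\eta\lambda^2}=O_r(\Lambda^{2r+1}),\qquad q=O_r(\Lambda^{2r^2+2r+1}).$$
The algorithm uses at most $R\bigl((RH+1)^qn+1\bigr)$ episodes. The logarithm of this number is $O_r(q(\log K+\Lambda))=O_r(\Lambda^{2(r+1)^2})$. ∎

## C Proof Details of Theorem 2

Symbols in this appendix are independent of the algorithm's parameters.

### C.1 From Locks to Lower Bounds

A *factor* is a function $\theta\mapsto\langle u,\theta\rangle$ with $u\ge0$. Consider $\ell$ stages. Each has a *wrong* list and a *right* list of factors, of equal length. One common factor follows the last stage.

For $x\in\{0,1\}^\ell$, concatenate the lists and the final factor, using the right list in stage $j$ exactly when $x_j=1$. Let $L$ be the total length. Let $m_t(x)$ be the prior expectation of the product of the first $t$ factors. The lists form a *lock with gap* $\Delta>0$ if
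$$m_t(x)=1\quad(t<L),\qquad m_L(x)=1+\Delta\prod_{j=1}^\ell x_j. \tag{7}$$

**Lemma 5 (Lock).** Suppose a lock has all coefficients at most $U$. Then the conclusion of Theorem 2 holds with $H=L+b\ell$ and $\epsilon=U^{-L}\Delta/3$.

*Proof.* The states are the values of a $b$-bit register and an absorbing dead state. The secret is $y=(y_1,\dots,y_\ell)$, with $y_j\in\{0,1\}^b$.

Stage $j$ begins with $b$ deterministic steps that shift the agent's actions into the register. It then runs the right list if the register equals $y_j$, and the wrong list otherwise. A factor $f$ keeps the current state with probability $f(\theta)/U$ and otherwise leads to the dead state, regardless of the action. The final factor acts in the same way. The reward is one for being alive at the end. This defines a rank-$r$ model.

A deterministic policy has a unique surviving trajectory, which specifies a guess for $y$. Its observations are determined by the time of death. By (7), all incorrect guesses give the same law for this time. They have value $U^{-L}$, while the correct guess has value $U^{-L}(1+\Delta)$. An $\epsilon$-optimal randomized policy must guess $y$ with probability at least $2/3$, so a policy is $\epsilon$-optimal for at most one secret.

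Draw $y$ uniformly and fix the learner's randomness. Couple its interaction with a reference interaction that always uses the law of an incorrect guess. The two agree until the first correct guess, and the reference interaction is independent of $y$. After $n$ episodes, the success probability is therefore at most $(n+1)2^{-b\ell}$. ∎

### C.2 Rank Two

Identify $\Delta_2$ with $[0,1]$ and use the uniform prior. Factors are then the nonnegative affine functions. Choose stage lengths
$$n_1=2^\ell-1,\qquad n_j=2^{\ell+1-j}\quad(2\le j\le\ell).$$
Counting the final factor, exactly $n_1$ factors follow stage 1, and exactly $n_j-1$ follow stage $j\ge2$.

We construct the stages in order. Put $w_j=\prod_{i<j}h_i^0$. Choose $h_j^0$ of degree $n_j-1$, with distinct negative roots and $\int w_jh_j^0=1$. Let $p_j$ be the monic polynomial of degree $n_j$ that is orthogonal to all lower degrees under the weight $w_j$. Set
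$$h_j^1=h_j^0+\alpha_jp_j .$$
For small enough $\alpha_j>0$, this polynomial is positive on $[0,1]$ and has $n_j-1$ real roots near those of $h_j^0$. Its remaining root is then real too.

Both $h_j^0$ and $h_j^1$ are therefore products of $n_j$ affine functions that are positive on $[0,1]$, with one constant factor for $h_j^0$. These are the wrong and right lists.

Rescale the factors of each list so that every partial product has integral one against $w_j$. The full products do not change, because $\int w_jh_j^0=\int w_jh_j^1=1$. Take the final factor proportional to $1+\theta$, with integral one against $w_{\ell+1}$.

Consider a prefix that ends in stage $l$. Replace $h_j^{x_j}$ by $h_j^0$ for $j=1,\dots,l-1$, in that order. Each replacement changes the integral by a multiple of $\int w_jp_jF$ with $\deg F<n_j$, which is zero. The normalization now gives $m_t(x)=1$ for $t<L$.

For the full list, the same argument applies to every replacement except the first. That one contributes $x_1\alpha_1\int p_1F$, where $F$ is the product of all later factors. The degree of $F$ is $n_1$ if $x_2=\dots=x_\ell=1$, and smaller otherwise. In the first case its leading coefficient is positive, so $\int p_1F>0$. This proves (7), and Lemma 5 gives Theorem 2(a). ∎

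### C.3 Rank Four

**Step 1: a finite identity.** Put $n=(\ell+1)^2$, and identify $i\in[n]$ with a pair $(t,v)\in\{0,\dots,\ell\}^2$. Define
$$w(i)=\frac{2^{-\min(v+1,\ell)}}{\ell+1},\qquad \varphi(i)=\mathbf 1[v=\ell]\,(-1)^{\ell-t}\binom\ell t2^{-\ell},$$
$$\beta_j(i)=\frac t\ell\bigl(\mathbf 1[v\ge j]-\mathbf 1[v=j-1]\bigr).$$
Then $w$ is a probability vector, $|\varphi|\le1/2$ and $|\beta_j|\le1$.

If $T\subseteq[\ell]$ has largest element $j$, then $\prod_{a\in T}\beta_a=(t/\ell)^{|T|-1}\beta_j$. This has $w$-mean zero, because $t$ and $v$ are independent and the events $v\ge j$ and $v=j-1$ both have probability $2^{-j}$.

The $w$-mean of $\varphi\prod_{a\in T}\beta_a$ is a multiple of the $\ell$-th finite difference of $t^{|T|}$. It vanishes unless $T=[\ell]$. Hence, for any $\alpha$ and any $l\le\ell$,
$$\sum_iw(i)\prod_{j\le l}(1+\alpha x_j\beta_j(i))=1, \tag{8}$$
$$\sum_iw(i)(1+\varphi(i))\prod_{j\le\ell}(1+\alpha x_j\beta_j(i))=1+\Delta\prod_jx_j,\qquad\Delta=\frac{\alpha^\ell\,\ell!}{(\ell+1)(4\ell)^\ell}. \tag{9}$$

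**Step 2: split each stage into affine factors.** Set
$$h(y)=\prod_{s=1}^n\Bigl(1+\frac{y}{2sn^3}\Bigr),\qquad\alpha=\tfrac12(8n^5)^{-n}.$$
Let $g_j$ be the polynomial of degree less than $n$ that agrees with $h\beta_j$ on $[n]$, and put $h_j=h+\alpha g_j$.

At the points $-(2s+1)n^3$, for $0\le s\le n$, the signs of $h$ alternate and $|h|\ge(2n)^{-n}$. At these points and at zero, Lagrange interpolation gives $|g_j|\le(4n^4)^n$. Thus $h_j$ has $n$ real roots below $-n^3$, and $|h_j(0)-1|\le(2n)^{-n}$.

We can therefore write $h=\prod_{s=1}^nf_s$ and $h_j=\prod_{s=1}^nf_{j,s}$, where every factor is affine and lies in $[1-3n^{-2},1+3n^{-2}]$ on $[0,n]$. Since $\ell n\le n^2/4$, any product of at most $\ell n$ such factors lies in $[1/4,3]$.

**Step 3: add a coordinate that marks the position.** For $i\in[n]$ and $z\in(0,1]$, use the context
$$\theta=\tfrac12\bigl(z,\ z^2i/n,\ z^2(1-i/n),\ 2-z-z^2\bigr)\in\Delta_4 .$$
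The functions $z$, $z^2f_s(i)$ and $z^2f_{j,s}(i)$ are factors with coefficients at most $4$. The lists of stage $j$ are
$$\text{right: }\ z,\ z^2f_{j,1},\dots,z^2f_{j,n};\qquad\quad\text{wrong: }\ z^2f_1,\dots,z^2f_n,\ z.$$
The final factor is $z$. The full product has degree $D=\ell(2n+1)+1$ in $z$.

Strictly inside a stage, the degree gained since the start of the stage is odd for the right list and even for the wrong list. So the degree $d$ of a prefix determines the number $l$ of completed stages, and also the version and position in any unfinished stage. Since $h_j=h\,(1+\alpha\beta_j)$ on $[n]$, the product of the prefix is
$$z^dF_d(i)\prod_{j\le l}(1+\alpha x_j\beta_j(i)), \tag{10}$$
where $F_d(i)\in[1/4,3]$ depends only on $d$ and $i$, and $F_0=1$.

**Step 4: choose the prior.** Fix $i$. Put $y_d=1/F_d(i)$ for $0\le d<D$, and $y_D=(1+\varphi(i))/F_D(i)$. All these numbers lie in $[1/6,6]$. With $\rho=1/101$, solve
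$$\sum_{a=0}^D\rho^{(a-d)^2}c_a=y_d\qquad(0\le d\le D).$$
The matrix has unit diagonal and off-diagonal row sums at most $1/50$. It is therefore invertible, and $|c_a-y_a|\le6/49<1/6$. In particular, every $c_a$ is positive.

Let $\nu_i$ put mass $c_a\rho^{a^2}$ at $z=\rho^{2(D-a)}$. Then
$$\int z^d\,d\nu_i=C_d\,y_d,\qquad C_d=\rho^{2dD-d^2}.$$
The case $d=0$ shows that $\nu_i$ is a probability measure. Our prior draws $i\sim w$ and then $z\sim\nu_i$.

By (8)–(10), a proper prefix of degree $d$ has expectation $C_d$, and the full product has expectation $C_D(1+\Delta\prod_jx_j)$. Multiply each factor that raises the degree from $d$ to $d'$ by $C_d/C_{d'}\le\rho^{-4D}$. The constants telescope, which gives (7) with $U=4\rho^{-4D}$.

Finally, $L$ and $D$ are $O(\ell^3)$, and $\log(1/\Delta)=O(\ell^3\log\ell)$. Hence $U^{-L}\Delta=\exp(-O(\ell^6))$, and Lemma 5 gives Theorem 2(b). ∎

## D Proof of Corollary 1

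We supply the three ingredients listed in Section 5.4.

**Sketch.** We have $\log(\gamma+f_e)=\log Z_1-\log Z_0$, where each $Z_a$ is a nonzero nonnegative combination of functions $\exp\langle v,\theta\rangle$ with $\|v\|_\infty\le W$. Cover $[0,1]^r$ by $O_{r,W}(1)$ boxes of radius $\rho=1/(6rW)$.

For a box center $c$ and complex $t$ with $\|t\|_\infty\le2$,
$$|Z_a(c+\rho t)/Z_a(c)-1|\le e^{1/3}-1<1/2 .$$
The logarithm of this ratio is analytic and has modulus at most one. By Cauchy's estimates, its Taylor coefficients have modulus at most one, and its homogeneous part of degree $j$ is bounded by $2^{-j}$ for $\|t\|_\infty\le1$.

Truncating and rounding as in Appendix A gives a sketch of dimension $d=O_{r,W}(\log^r(1/\eta))$. Its integer entries are bounded by some $B_\gamma=O(d\log(2/\gamma)/\eta)$, which we choose nonincreasing in $\gamma$ and at least $1/\eta$. Use $N(\gamma)=(3HB_\gamma)^d$ in the parameter definitions.

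**Small probabilities.** Every edge satisfies $\max f_e\le e^{2rW}\min f_e$. Decrease $\lambda$, if necessary, so that $\lambda\le e^{-2rW}$. Give all contexts the same pattern, and say that $e$ kills it if $\max f_e\le r\lambda$. Then (2) holds.

**Finite class.** The transition law is $O_{r,W}(1)$-Lipschitz in total variation, with respect to $\theta$, to $w$ in $\ell_1$, and to $v$ in $\ell_\infty$. Grids of resolution $\zeta/O_{r,W}(HS)$, followed by rounding the prior's weights, give a $\zeta/8$-net with $\log|\mathcal N|\le(SAH/\zeta)^{O_{r,W}(1)}$.

The rest of Appendix B is unchanged. Now $\log K$ and $q$ are both $O_{r,W}(\Lambda^{r+1})$, so the logarithm of the number of episodes is $O_{r,W}(\Lambda^{2r+2})$. ∎
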